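\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\newcommand{\tendsp}{\xrightarrow{\ P\ }}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On randomization rules under which linear rank statistics are asymptotically normal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the randomization rules that yield asymptotically normal linear rank statistics whatever the responses are. We consider all symmetric two-arm rules whose allocation probability is a monotone function of the current imbalance, with arbitrary dependence on time and sample size. The Wilcoxon rank sum is asymptotically normal for all responses if and only if the restoring force of the rule is asymptotically linear wherever the imbalance is of order $\sqrt n$. If the force does not grow with time, as in the usual biased coin and urn designs, more is true. Noether's condition on the scores then implies asymptotic normality if and only if the imbalance itself is asymptotically normal whenever its variance diverges. In that case the test conditional on the group sizes is asymptotically normal too.
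\end{abstract}

\noindent\textbf{AMS classification:} 62G10; 62G20; 60F05; 62P10

\section{Introduction}

Patients enter a clinical trial one at a time, and most randomization rules steer each new assignment towards the arm that lags behind. Let $n$ be the number of patients, let $T_j=\pm1$ indicate the arm of the $j$-th one, and let $D_j=T_1+\dots+T_j$, $D_0=0$, be the imbalance. We study rules of the form
\[
\Prob(T_j=1\mid T_1,\dots,T_{j-1})=\tfrac12\bigl(1-f_j(D_{j-1})\bigr).
\]
We call the rule \emph{balancing} if each restoring force $f_j:\mathbb R\to[-1,1]$ is odd and non-decreasing. We call a balancing rule \emph{relaxing} if also $f_{j+1}(x)\le f_j(x)$ for $x\ge0$. The forces may depend on $n$ in any way, and we omit this index. Table \ref{tbl:rules} lists common examples.

\begin{table}[ht]
\centering
\caption{Some balancing rules. Values are clipped to $[-1,1]$, and $f,\varphi$ are odd and non-decreasing. Since $D_0=0$, one may always take $f_1=\sgn$.}
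\label{tbl:rules}
\begin{tabular}{lcc}\toprule
Rule & $f_j(x)$ & Relaxing\\ \midrule
Complete randomization & $0$ & yes\\
Efron's biased coin \cite{Efron} & $(2p-1)\sgn x$ & yes\\
Big stick design \cite{SW} & $\mathbf 1\{|x|\ge b\}\sgn x$ & yes\\
Adjustable biased coin \cite{BG} & $f(x)$ & yes\\
Wei's urn design & $\beta x/(2\alpha+\beta(j-1))$ & yes\\
Adaptive biased coin \cite{Wei,Smith} & $\varphi(x/(j-1))$ & yes\\
Random allocation & $x/(n-j+1)$ & no\\
Truncated binomial design & $\mathbf 1\{|x|\ge n-j+1\}\sgn x$ & no\\ \bottomrule
\end{tabular}
\end{table}

In a randomization test the responses are held fixed and are converted to scores $a_1,\dots,a_n$, for instance to their ranks. Inference rests on the law of $\sum_j a_jT_j$, or of its centred version $L_n=\sum_j(a_j-\bar a)T_j$; see \cite{RL}. Responses may drift during a trial, so one wants a normal approximation that holds for every order of the scores.

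Such approximations have been obtained one family of rules at a time. Smythe and Wei \cite{SmW} treated the urn design, and Wei, Smythe and Smith \cite{WSS} treated smooth adaptive coins. Smythe \cite{Smythe} proved a conditional limit theorem for a class of such rules. The truncated binomial design needs extra conditions on the scores \cite{RR,ZR}. For Efron's coin a counterexample \cite{SmW} and simulations \cite{HP} have led to the view that normal approximation is unavailable \cite{MR,PR}. Skorniakov \cite{Sk} handled four rules by means of McLeish's theorem \cite{McL} and suggested that similar rules should be tractable too. This raises the question of exactly which rules give normal limits.

We answer it with necessary and sufficient conditions on the rule; we know of no earlier condition of this kind. Section \ref{s:main} states the results, section \ref{s:ex} applies them to particular designs, and section \ref{s:proofs} contains the proofs.

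\section{Main results}\label{s:main}

We call a sequence of random variables \emph{asymptotically normal} (AN) if it is tight and each of its weak limit points is $N(0;v)$ for some $v\ge0$. The statistics asserted to be AN below are centred and bounded in $L_4$. For such statistics $X_n$, AN gives $X_n/\sqrt{\Var X_n}\tendsd N(0;1)$ whenever $\liminf\Var X_n>0$. Put
\begin{gather*}
\sigma_j^2=\E D_j^2,\qquad \mu_j=\E|D_j|,\qquad S_n=\sum_{j=1}^n s_jT_j,\\
\rho_j=\min_{0\le\beta\le1}\E\bigl|f_j(D_{j-1})-\beta D_{j-1}\bigr|,\qquad
\Delta_n=n^{-3/2}\sum_{j=1}^n\mu_{j-1}^2\,\rho_j .
\end{gather*}
Here $(s_j)=(s_{n,j})$ is a non-random array; the usual choice is $s_j=(a_j-\bar a)/\sqrt{\sum_i(a_i-\bar a)^2}$. The number $\rho_j$ measures how far the $j$-th force is from being linear. The number $\Delta_n$ depends on the rule alone and is computable from the forward recursion for the law of $D_j$.

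\subsection{Constraints}

The first constraint is Noether's condition on the scores. The other two concern the rule.
\begin{itemize}
\item[(c1)] $\sum_j s_j^2=O(1)$ and $\max_j|s_j|\to0$.
\item[(c2)] $\Delta_n\to0$.
\item[(c3)] $D_k/\sigma_k\tendsd N(0;1)$ along every sequence of pairs $(n,k)$, $k\le n$, for which $\sigma_k\to\infty$.
\end{itemize}

\subsection{Implications}

Let $W_1$ denote the $L_1$ Wasserstein distance.

\begin{theorem}\label{t:A}
For any sequence of balancing rules the following are equivalent:
\begin{itemize}
\item[(a)] constraint (c2) holds;
\item[(b)] $n^{-1/2}\sum_j a_jT_j$ is AN for every uniformly bounded array $(a_j)$;
\item[(c)] for every sequence of permutations $(r_1,\dots,r_n)$ of $(1,\dots,n)$, the Wilcoxon rank sum $Q_n=\sum_{j:T_j=1}r_j$ is such that $n^{-3/2}(Q_n-\E Q_n)$ is AN.
\end{itemize}
Moreover, there is an absolute constant $C$ such that, whenever all $|a_j|\le1$,
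\begin{equation}\label{e:rate}
\inf_{v\ge0}W_1\Bigl(n^{-1/2}\sum_ja_jT_j,\;N(0;v)\Bigr)\le C\bigl(\Delta_n+n^{-1/2}\bigr)^{1/15}.
\end{equation}
\end{theorem}

For relaxing rules we can treat all scores satisfying (c1). This rests on the following inequality.

\begin{proposition}\label{p:subg}
For every relaxing rule and all real $s_1,\dots,s_n$,
\[
\E\exp(S_n)\le\exp\Bigl(\tfrac92\sum_js_j^2\Bigr).
\]
\end{proposition}

In particular Efron's accidental bias, the largest eigenvalue of the covariance matrix of $(T_j)$, is at most $9$ over the whole class. For Efron's coin itself, sharp variance bounds are studied in \cite{MR,Sharp}.

\begin{theorem}\label{t:B}
Consider any sequence of relaxing rules.
\begin{itemize}
\item[(i)] $S_n$ is AN for every array satisfying (c1) if and only if (c3) holds.
\item[(ii)] The statements of theorem \ref{t:A} hold if and only if $D_{k_n}/\sqrt n$ is AN for every sequence $k_n\le n$.
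\end{itemize}
\end{theorem}

Thus, for a relaxing rule, the one-dimensional laws of the imbalance decide the matter for all scores at once. They also settle the test conditional on the group sizes. Let $\tilde S_n=S_n-\lambda_nD_n$, where $\lambda_n=\E(S_nD_n)/\sigma_n^2$, and $\lambda_n=0$ if $\sigma_n=0$. Put $\tilde v_n=\Var\tilde S_n$.

\begin{theorem}\label{t:C}
Let the rules be relaxing. If (c1) and (c3) hold and $\liminf\tilde v_n>0$, then
\[
\sup_x\Bigl|\Prob\bigl(\tilde S_n\le x\sqrt{\tilde v_n}\bigm| D_n\bigr)-\Phi(x)\Bigr|\tendsp0 .
\]
\end{theorem}

\subsection{Concluding remarks}
\begin{itemize}
\item[(r1)] The scores need not sum to zero, so the sufficiency statements cover $L_n$. The equivalences characterize joint normality of the normalized $L_n$ and $D_n/\sqrt n$. If $\sigma_n=o(\sqrt n)$, in particular if final balance is forced, they characterize normality of $L_n$ alone. Otherwise we do not claim necessity for $L_n$ alone.
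\item[(r2)] Normalized van der Waerden and Savage scores satisfy $\sqrt n\max_j|s_j|=O(\log n)$; see \cite{Sk}. Hence \eqref{e:rate} gives a normal approximation for them under any balancing rule with $\Delta_n=o(\log^{-15}n)$. We do not claim that the exponent $1/15$ is sharp.
\item[(r3)] Theorem \ref{t:B} fails without the relaxing property. Take $f_j=\sgn$ for the $m=\lfloor\log n\rfloor$ patients following time $n/2$, and $f_j=0$ otherwise. Then (c3) holds, but the sum of these $m$ assignments is $\pm m$ with probability tending to one.
\item[(r4)] If $\Var S_n\to0$, the theorems say nothing about $S_n/\sqrt{\Var S_n}$. This ratio can be non-normal; see subsection \ref{ss:coin}.
\end{itemize}

\section{Examples}\label{s:ex}

\subsection{Rules with small imbalance}

\begin{proposition}\label{p:small}
Every balancing rule satisfies $\Delta_n\le\max_j\mu_j/(2\sqrt n)$. Hence (c2) holds whenever $\max_j\E|D_j|=o(\sqrt n)$.
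\end{proposition}

No regularity of the forces is needed. This covers every balancing rule with maximal tolerated imbalance $o(\sqrt n)$. It also covers permuted blocks of non-random lengths, the longest being $o(n)$, filled by random allocation or by the truncated binomial design.

\subsection{Efron's coin and other fixed coins}\label{ss:coin}

\begin{proposition}\label{p:coin}
Let $f_j=f$ depend on neither $j$ nor $n$. Then (c3) holds, so (c1) implies that $S_n$ is AN. For Efron's coin with $1/2\le p<1$,
\[
\Var S_n\ge\tilde v_n\ge(1-p)^2\sum_{j<n}(s_j-s_{j+1})^2 .
\]
\end{proposition}

So under Efron's coin both the unconditional and the conditional test have a standard normal limit, provided (c1) holds and the last sum stays away from zero. Under (c1), normality of the standardized statistic can fail only through a vanishing variance. This does happen: for median scores and increasing responses $L_n=D_n/2-D_{n/2}$, which for $p>1/2$ is a lattice variable of bounded variance.

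\subsection{Urn designs and adaptive coins}

Complete randomization, random allocation and Wei's urn design have $\Delta_n=0$.

\begin{proposition}\label{p:wei}
Let $f_j(x)=\varphi(x/(j-1))$ with $\varphi$ fixed. If $\varphi$ is differentiable at $0$, then (c3) holds. If $\varphi(x)/x\to\infty$ as $x\downarrow0$, then (c2) holds.
\end{proposition}

The first case is the two-arm setting of \cite{WSS,Smythe}, and theorems \ref{t:B} and \ref{t:C} both apply to it. The second includes $\varphi(x)=|x|^\gamma\sgn x$ with $0<\gamma<1$, which has no linearization at $0$.

\subsection{Big stick and truncated binomial designs}

\begin{proposition}\label{p:stick}
For the big stick design with integer barrier $b_n\ge1$:
\begin{itemize}
\item[(i)] (c2) holds if and only if $b_n/\sqrt n$ has no limit point in $(0,\infty)$;
\item[(ii)] (c3) holds if and only if there is no subsequence on which $b_n\to\infty$ and $b_n=O(\sqrt n)$.
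\end{itemize}
For the truncated binomial design (c2) fails.
\end{proposition}

For example, with $b_n\sim n^{1/3}$ every statistic with bounded scores is AN, and yet Noether's condition is not sufficient.

\section{Proofs}\label{s:proofs}

Throughout, $C$ denotes a constant that may change from line to line, and $(k,l]$ is an interval of integers.

\subsection{Preliminaries}

Let $U_j$ be i.i.d.\ uniform on $(-1,1)$. We realize the rule by setting
\[
F_j=f_j(D_{j-1}),\qquad T_j=\sgn(U_j-F_j),\qquad \eta_j=\sgn U_j,\qquad \xi_j=T_j+F_j .
\]
The $\eta_j$ are independent fair signs, and the $\xi_j$ are martingale differences with conditional range of length at most $2$. Given the past, $T_j\ne\eta_j$ with probability $|F_j|/2$. Hence
\begin{equation}\label{e:eta}
\E|T_j-\eta_j|=\E|F_j|,\qquad \E(\xi_j-\eta_j)^2\le2\E|F_j| .
\end{equation}
Since the forces are odd, $(T_j)$ and $(-T_j)$ have the same law. Put $e_j=\E D_{j-1}F_j=\E|D_{j-1}||F_j|$. Then $\sigma_j^2-\sigma_{j-1}^2=1-2e_j$, and so
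\begin{equation}\label{e:energy}
\sigma_l^2\le\sigma_k^2+l-k\quad(k\le l),\qquad \sum_je_j\le\frac n2,\qquad \mu_{j-1}\rho_j\le\mu_{j-1}\E|F_j|\le e_j .
\end{equation}
The last inequality holds because $|F_j|$ is a non-decreasing function of $|D_{j-1}|$.

The next coupling is a sequential form of the stochastic covering property used by Pemantle and Peres \cite{PP}.

\begin{lemma}\label{l:lip}
Let the rule be balancing, $k<l$ and $|a_j|\le1$. Let $A_x$ be the value of $\sum_{k<j\le l}a_jT_j$ when the chain is started from the integer $x$ at time $k$ and driven by $U_{k+1},\dots,U_l$. Then $|A_x-A_y|\le|x-y|$ for even $x-y$, and for real $t$
\[
|\E A_x|\le|x|,\qquad \E\e^{t(A_x-\E A_x)}\le\e^{2t^2(l-k)} .
\]
\end{lemma}

\begin{proof}
The step of the upper chain never exceeds that of the lower one. Each disagreement therefore reduces their even distance by $2$, and chains that have met stay together. This proves the first claim. The second follows from $\E A_{-x}=-\E A_x$. Changing one assignment changes its own term by at most $2$, and the expected sum of the later terms by at most $2$. So the Doob martingale of $A_x$ with respect to the assignments has increments of conditional range at most $4$, and Hoeffding's lemma applies.
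\end{proof}

We also use a change of weights of the kind employed for the urn design in \cite{SmW}. Let $\beta_j\in[0,1]$ attain the minimum in $\rho_j$, and put $R_j=F_j-\beta_jD_{j-1}$. Given real $a_j$ on $(k,l]$, define
\[
g_l=0,\qquad g_{j-1}=(1-\beta_j)g_j+\beta_ja_j,\qquad \tilde a_j=a_j-g_j .
\]
Then $|g_j|\le\min(\max_i|a_i|,\sum_i\beta_i|a_i|)$, and $a_jT_j=\tilde a_j(\xi_j-R_j)+g_jD_j-g_{j-1}D_{j-1}$. Summing over $(k,l]$ gives
\begin{equation}\label{e:lin}
\sum a_jT_j=\sum\tilde a_j\eta_j-g_kD_k+\sum\tilde a_j(\xi_j-\eta_j)-\sum\tilde a_jR_j .
\end{equation}

\subsection{Balancing rules}

\begin{proof}[Proof of theorem \ref{t:A}.]
Since $Q_n-\E Q_n=\frac12\sum r_jT_j$, (b) implies (c). We prove the remaining implications in turn.

\smallskip\emph{Proof of \eqref{e:rate} and of (a)$\Rightarrow$(b).}
Fix $\epsilon\in(0,1]$ and an integer $m\ge1$. Call a time $k$ \emph{low} if $\mu_k\le\epsilon\sqrt n$. Cut $[0,n]$ into $m$ intervals of length $n/m$. Mark the first and the last low time in each interval that has one, and also mark $n$. The marks split $(0,n]$ into at most $2m$ pieces $(k,l]$, each with $k$ low. Call a piece \emph{short} if $l-k\le n/m$, and \emph{long} otherwise. An unmarked low time lies between two marks at distance at most $n/m$, so no low time lies strictly inside a long piece.

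On a short piece replace $\sum a_jT_j$ by $A_x-\E A_x$, where $x\in\{0,1\}$ has the parity of $k$. By lemma \ref{l:lip} the $L_1$ error is at most $\epsilon\sqrt n+2$. On a long piece replace it by $\sum\tilde a_j\eta_j$. Summing over all $j$ in long pieces, and treating the first index of each piece separately, we get from \eqref{e:energy} and the definition of $\Delta_n$
\[
\sum\rho_j\le2m+\Delta_n\sqrt n/\epsilon^2,\qquad \sum\E|F_j|\le2m+\sqrt n/(2\epsilon).
\]
Let $Y$ be the sum of all replacements, divided by $\sqrt n$. By \eqref{e:lin}, \eqref{e:eta} and orthogonality of martingale differences,
\[
\E\Bigl|n^{-1/2}\sum_ja_jT_j-Y\Bigr|\le C\Bigl(m\epsilon+\frac m{\sqrt n}+\frac{\Delta_n}{\epsilon^2}+\frac1{(\epsilon\sqrt n)^{1/2}}\Bigr).
\]
The summands of $Y$ are centred and depend on disjoint sets of the $U_j$. By lemma \ref{l:lip} the sum $\gamma$ of their third absolute moments is at most $C(m^{-1/2}+n^{-1/2})$. With $v=\Var Y$, the mean central limit theorem for independent summands \cite{CGS} gives $W_1(Y,N(0;v))\le C\gamma/v$. This distance is also at most $2\sqrt v$, and hence at most $C\gamma^{1/3}$.

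Now put $t=\max(\Delta_n,n^{-1/2})^{1/15}$, which is at most $1$ by \eqref{e:energy}. Take $m=\lceil t^{-6}\rceil$ and $\epsilon=t^7$. Every error term is then at most $Ct$. This proves \eqref{e:rate}. Tightness follows from lemma \ref{l:lip}, so (a) implies (b).

\smallskip\emph{Proof of (b)$\Rightarrow$(a).}
By (b), lemma \ref{l:lip} and the Cram\'er--Wold device, any two statistics of the form in (b) have only centred bivariate normal limit points, and their moments converge along the corresponding subsequences. Because the arrays are arbitrary, the consequences drawn from this below are uniform in the indices involved. Put
\[
X_j=D_j/\sqrt n,\qquad h_j(x)=f_j(x\sqrt n)/\sqrt n,\qquad J_\epsilon=\{j:\E|X_{j-1}|\ge\epsilon\}.
\]
For fixed $K,\epsilon>0$ and large $n$, the probabilities $\Prob(X_{j-1}\ge K)$, $j\in J_{\epsilon/2}$, are bounded away from zero. Since $\sum_j\E X_{j-1}h_j(X_{j-1})\le1/2$, we obtain
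\begin{equation}\label{e:hsum}
\sum_{j\in J_{\epsilon/2}}h_j(K)\le C_{K,\epsilon},\qquad
\sum_{j=1}^n\E\bigl(|h_j(X_{j-1})|;\,|X_{j-1}|>K\bigr)\le\frac1{2K}.
\end{equation}
We claim that, for any sets $\Lambda=\Lambda_n\subset J_\epsilon$ and fixed $x,y>0$, the function $H=\sum_{j\in\Lambda}h_j$ satisfies
\begin{equation}\label{e:claim}
H(x)/x-H(y)/y\to0 .
\end{equation}

Fix $K\ge\max(x+2,y+2,2/\epsilon)$ and $0<\theta<\min(x,1)/4$. Fix $0<\delta\le\theta/2$ with $\sqrt\delta+\delta\le\epsilon/4$. Cover $\Lambda$ by disjoint intervals $I=(k,l]$ as follows: $k+1$ is the least element of $\Lambda$ not yet covered, and $l\le n$ is maximal subject to
\[
\sum_{j\in I}\bigl(1/n+h_j(K)\bigr)\le\delta .
\]
Each term is at most $2/\sqrt n$. So for large $n$ the intervals are non-empty, and the displayed sum is at least $\delta/2$ for all but the last of them. By \eqref{e:hsum}, $\E|X_j-X_k|\le\sqrt\delta+\delta+1/(2K)\le\epsilon/2$ for $j\in I$. Thus $I\subset J_{\epsilon/2}$, and by \eqref{e:hsum} there are at most $C_{K,\epsilon}/\delta$ intervals.

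Fix one of them and put
\[
H_I=\sum_{j\in\Lambda\cap I}h_j,\qquad G=\sum_{j\in\Lambda\cap I}h_j(X_{j-1}),\qquad A=n^{-1/2}\sum_{j\in\Lambda\cap I}T_j .
\]
Condition on $X_k=z$, where $|z|\le K-\theta$. By Azuma's maximal inequality, the martingale $n^{-1/2}\sum_{k<i\le j}\xi_i$ stays within $\theta/2$ of zero on $I$, except with probability at most $2\e^{-\theta^2/(8\delta)}$. When it does, induction on $j$ gives $|X_j-z|\le\theta/2+\delta\le\theta$ throughout $I$. Also $G=n^{-1/2}\sum_{\Lambda\cap I}\xi_j-A$, so $\E(G^2\mid X_k=z)\le CK^2$ by lemma \ref{l:lip}. Monotonicity and the Cauchy--Schwarz inequality now give
\[
H_I(z-\theta)-\omega\le\E(G\mid X_k=z)\le H_I(z+\theta)+\omega,\qquad \omega=CK\e^{-\theta^2/(16\delta)} .
\]
On the other hand $\E(G\mid X_k)=-\E(A\mid X_k)$. The pair $(A,X_k)$ is asymptotically jointly normal, with $\Var X_k\ge\epsilon^2$. So for each fixed bounded interval $B$ of positive length,
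\[
\E(G\mid X_k\in B)=c_I\E(X_k\mid X_k\in B)+o(1),\qquad c_I=-\E(AX_k)/\E X_k^2 .
\]
Taking $B=[y+\theta,y+2\theta]$ and $B=[x-2\theta,x-\theta]$ yields
\[
\frac{H_I(y)}{y+2\theta}-\frac\omega y-o(1)\le c_I\le\frac{H_I(x)+\omega}{x-2\theta}+o(1).
\]
Sum over $I$. Let $n\to\infty$, then $\delta\to0$, so that $\omega/\delta\to0$, and then $\theta\to0$. As $H(x)$ and $H(y)$ are bounded, $\limsup(H(y)/y-H(x)/x)\le0$. Exchanging $x$ and $y$ proves \eqref{e:claim}.

Apply \eqref{e:claim} to $\{j\in J_\epsilon:h_j(x)>xh_j(1)\}$ and to its complement in $J_\epsilon$. This gives $\sum_{J_\epsilon}|h_j(x)-xh_j(1)|\to0$ for each $x$. The $h_j$ are monotone and $\sum_{J_\epsilon}h_j(1)$ is bounded, so a finite grid upgrades this to
\[
\sum_{j\in J_\epsilon}\sup_{|x|\le K}|h_j(x)-xh_j(1)|\to0\quad\text{for every }K .
\]
Use the slope $\beta=h_j(1)$ in $\rho_j$, and bound the region $|X_{j-1}|>K$ by \eqref{e:hsum} and $\E X_{j-1}^2\le1$. We get $\limsup n^{-1/2}\sum_{J_\epsilon}\rho_j\le C_\epsilon/K$, so this limit is zero. By \eqref{e:energy},
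\begin{equation}\label{e:split}
\Delta_n\le\epsilon/2+n^{-1/2}\sum_{j\in J_\epsilon}\rho_j ,
\end{equation}
and (a) follows.

\smallskip\emph{Proof of (c)$\Rightarrow$(b).}
We choose the responses at random and use Hoeffding's device of an independent copy \cite{Hoe}. Fix $|t|\le1$ and an array with $|c_j|\le1$ and $\sum c_j=0$. Let $Y_1,\dots,Y_n$ be independent of each other and of $T$, with densities $1+tc_j(2y-1)$ on $[0,1]$. Then $\E Y_j=1/2+tc_j/6$. The average density is uniform, so the ranks $r_j$ of the $Y_j$ satisfy $\max_j|r_j/n-Y_j|\tendsp0$. Put $w_j=\Var Y_j$, $\bar w=n^{-1}\sum w_j$, and
\[
Z=n^{-1/2}\sum_j(\E Y_j)T_j,\qquad \psi(u)=\E\Bigl(\exp\Bigl(\ii un^{-1/2}\sum_jY_jT_j\Bigr)\Bigm|Y\Bigr).
\]
Let $(T',Z')$ be an independent copy of $(T,Z)$. Integrating over $Y$ first and using Taylor's formula,
\begin{align*}
\E\psi(u)&=\e^{-u^2\bar w/2}\E\e^{\ii uZ}+o(1),\\
\E|\psi(u)|^2&=\e^{-u^2\bar w}\E\exp\Bigl(\ii u(Z-Z')+\frac{u^2}n\sum_jw_jT_jT_j'\Bigr)+o(1).
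\end{align*}
Lemma \ref{l:lip}, applied given $T'$, shows that $n^{-1}\sum w_jT_jT_j'\tendsp0$. Therefore $\psi(u)-\E\psi(u)\tendsp0$.

Pass to a subsequence on which $Z\tendsd Z_\infty$ and $\bar w\to w$. For each $n$ we can fix a value of $Y$ so that $\max_j|r_j/n-Y_j|\to0$ and $\psi(u)\to\e^{-u^2w/2}\E\e^{\ii uZ_\infty}$ for all rational $u$. For these values $n^{-1/2}\sum(Y_j-r_j/n)T_j\tendsp0$ by lemma \ref{l:lip}. By (c), the limit of $\psi(u)$ has the form $\e^{-u^2v/2}$. So $Z_\infty$ is centred normal.

Let $(V,V')$ be a limit point of $n^{-1/2}(D_n,\sum c_jT_j)$. It is sub-Gaussian, and we have shown that $V/2+tV'/6$ is normal for $|t|\le1$. The cumulants of this variable are polynomials in $t$, so those of order at least three vanish identically. Hence $(V,V')$ is normal. Every bounded array is a bounded constant plus a bounded multiple of such an array $(c_j)$, and (b) follows.
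\end{proof}

\subsection{Four lemmas and the sub-Gaussian bound}

The first lemma shows that a relaxing rule also pulls towards balance when time is reversed. Put $f_j^*(x)=\E(T_j\mid D_j=x)$; this is an odd function on the support of $D_j$.

\begin{lemma}\label{l:rev}
For a relaxing rule, $f_j^*(x)\ge f_j(x)$ for $x\ge0$, and $|D_{j+1}|$ is stochastically at least as large as $|D_{j-1}|$. Moreover
\begin{equation}\label{e:mono}
\sigma_j^2\le\sigma_k^2+1\quad(j\le k),\qquad e_j\le1,\qquad \E D_{j-1}^3F_j\le3\sigma_{j-1}^2+2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $p_j=(1-f_j)/2$, $q_j^\pm(x)=\Prob(D_j=x,T_j=\pm1)$ and $q_j=q_j^++q_j^-$. The first claim says that $q_j^-(x)\le p_j(x)q_j(x)$ for $x\ge0$. This is trivial for $j=1$, and holds for $x=0$ by symmetry. Assume it for some $j$. Since $p_j\le p_{j+1}$ on $[0,\infty)$,
\begin{equation}\label{e:flow}
q_j^-(x)\le q_{j+1}^+(x+1),\qquad q_j^+(x)\ge q_{j+1}^-(x-1)\qquad(x\ge0).
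\end{equation}
The second inequality is the first subtracted from $q_j(x)$. For $y\ge1$ it follows that
\begin{align*}
q_{j+1}^-(y)&\le q_j^+(y+1)=p_j(y)q_{j-1}(y),\\
q_{j+1}^+(y)&\ge q_j^-(y-1)=(1-p_j(y))q_{j-1}(y).
\end{align*}
Hence $q_{j+1}^-(y)\le p_j(y)q_{j+1}(y)\le p_{j+1}(y)q_{j+1}(y)$, which completes the induction.

For $x\ge0$ of the same parity as $j$, \eqref{e:flow} gives
\[
\Prob(D_{j+1}>x)-\Prob(D_{j-1}>x)=q_{j+1}^+(x+1)-q_j^-(x)\ge0 .
\]
This is the stochastic ordering. Together with $\sigma_j^2\le\sigma_{j-1}^2+1$ it gives the first bound in \eqref{e:mono}. The second follows from $1-2e_j=\sigma_j^2-\sigma_{j-1}^2\ge-1$. For the third, which is trivial when $j=1$, expand $(D_{j-1}+T_j)^4$ and $(D_{j-2}+T_{j-1})^4$ to get
\[
0\le\E D_j^4-\E D_{j-2}^4\le-4\E D_{j-1}^3F_j+6\sigma_{j-1}^2+6\sigma_{j-2}^2+2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of proposition \ref{p:subg}.]
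We use a forward--backward martingale decomposition, an idea due to Lyons and Zheng \cite{LZ}. By the Markov property, $\xi_j^*=f_j^*(D_j)-T_j$ are martingale differences in reversed time, with conditional range at most $2$. They satisfy $F_j+f_j^*(D_j)=\xi_j+\xi_j^*$.

Each step belongs to one excursion of $D$ from $0$, the last possibly unfinished. Reflecting an excursion does not change the probability of a path. So, given $(|D_j|)_j$, the signs $\varepsilon_i$ of the excursions are independent and fair. We can write
\[
\sum_js_jF_j=\sum_i\varepsilon_iB_i,\qquad \sum_j|s_j|\bigl(F_j+f_j^*(D_j)\bigr)=\sum_i\varepsilon_iB_i',
\]
where $B_i,B_i'$ are functions of $(|D_j|)_j$. By lemma \ref{l:rev}, $|B_i|\le B_i'$. Put $\|s\|^2=\sum s_j^2$. The Cauchy--Schwarz inequality and Hoeffding's lemma give
\[
\E\e^{\sum s_jF_j}=\E\prod_i\cosh B_i\le\E\prod_i\cosh B_i'=\E\e^{\sum|s_j|(\xi_j+\xi_j^*)}\le\e^{2\|s\|^2}.
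\]
Also $\E\e^{\sum s_j\xi_j}\le\e^{\|s\|^2/2}$. Since $S_n=\sum s_j\xi_j-\sum s_jF_j$, H\"older's inequality with exponents $3$ and $3/2$ finishes the proof.
\end{proof}

\begin{lemma}\label{l:third}
For a relaxing rule, $\E|D_k|^3\le C(1+\sigma_k)^3$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
Put $\sigma=1+\sigma_k$, $b=49\sigma$ and $m=\lceil48\sigma^2\rceil\le b\sigma$. If $k\le m$, use proposition \ref{p:subg}. Otherwise let $i=k-m$. For $j>i$ we have $\E|F_j|\le f_{i+1}(b)+1/b$, because $e_j\le1$. By Khintchine's inequality and \eqref{e:eta},
\[
4\sigma\le\sqrt{m/3}\le\E\Bigl|\sum_{i<j\le k}\eta_j\Bigr|\le\E|D_k-D_i|+\sum_{i<j\le k}\E|F_j|\le3\sigma+b\sigma f_{i+1}(b).
\]
Thus $f_{i+1}(b)\ge1/b$. By \eqref{e:mono}, $\E|D_i|^3\le b^3+b\E D_i^3F_{i+1}\le C\sigma^3$. Proposition \ref{p:subg} gives $\E|D_k-D_i|^3\le C\sigma^3$.
\end{proof}

\begin{lemma}\label{l:mix}
Let the rule be balancing and $k<l$. Let $Y$ be a function of $(D_0,\dots,D_k)$ and $Z$ a function of $(D_l,\dots,D_n)$, both of modulus at most $1$. Then $|\E YZ-\E Y\E Z|\le4\sigma_k/\sqrt{l-k}$.
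\end{lemma}

\begin{proof}
Start two chains at time $k$ from $x$ and $y$ of equal parity, with $|x|\ge|y|$. Run them independently until their absolute values agree. Then move them identically or as mirror images until they reach $0$, and identically afterwards. The absolute values cannot cross without meeting, so the chains agree from the first zero of the first chain onwards.

That zero comes stochastically no later than for simple random walk. By the reflection principle, it comes after time $l$ with probability at most $|x|/\sqrt{l-k}$. So $\zeta(x)=\E(Z\mid D_k=x)$ satisfies $|\zeta(x)-\zeta(y)|\le2(|x|+|y|)/\sqrt{l-k}$. Hence $\E|\zeta(D_k)-\E Z|\le4\mu_k/\sqrt{l-k}$.
\end{proof}

The last lemma recovers the force from the one-dimensional laws.

\begin{lemma}\label{l:linear}
Let the rules be relaxing. Let $k<l$ depend on $n$, with $\sigma:=\sigma_k\to\infty$ and $l-k=O(\sigma^2)$. Suppose that $D_j/\sigma_j\tendsd N(0;1)$ uniformly in $k\le j\le l$. Then $\sum_{k<j\le l}\rho_j^2\to0$.
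\end{lemma}

\begin{proof}
By \eqref{e:energy}, \eqref{e:mono} and the hypothesis, $\sigma_j$ and $\mu_j$ are of exact order $\sigma$ on $[k,l]$. Therefore
\begin{equation}\label{e:Fsmall}
\rho_j\le\E|F_j|\le1/\mu_{j-1}\le C/\sigma\qquad(k<j\le l).
\end{equation}
We argue along subsequences and may assume that $(l-k)/\sigma^2\to\tau$. If $\tau=0$, \eqref{e:Fsmall} suffices. Otherwise, for $0<t<\tau$ put
\[
j(t)=k+\lceil t\sigma^2\rceil,\qquad h_n(t,x)=\sigma f_{j(t)}(\sigma x).
\]
For $x>0$, the relaxing property gives $x\,h_n(t,x)\Prob(D_k\ge\sigma x)\le e_{k+1}\le1$. So for large $n$ the $h_n$ are uniformly bounded on each bounded set. They are odd in $x$, and monotone in each variable on $x\ge0$. By Helly's selection theorem we may assume that $h_n\to h$ almost everywhere. By \eqref{e:energy} and \eqref{e:mono} we may also assume that $\sigma_{j(t)}^2/\sigma^2\to v(t)$, where $v\ge1$ is non-decreasing and $1$-Lipschitz. Let $\phi_t$ be the $N(0;v(t))$ density.

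For smooth compactly supported $\psi$ and $X_j=D_j/\sigma$, Taylor's formula gives
\[
\E\psi(X_j)-\E\psi(X_{j-1})=\sigma^{-2}\E\bigl(\tfrac12\psi''(X_{j-1})-\sigma F_j\psi'(X_{j-1})\bigr)+O(\sigma^{-3}).
\]
Sum over $j$ and let $n\to\infty$. For almost every $t$ the expectation at $j=j(t)$ converges, because the $h_n(t,\cdot)$ are monotone and the limit law has no atoms. By bounded convergence, for almost every $t$,
\[
\frac{d}{dt}\int\psi\phi_t=\int\bigl(\tfrac12\psi''-h(t,\cdot)\psi'\bigr)\phi_t .
\]
The left side equals $\frac12v'(t)\int\psi''\phi_t$, and $\int\psi''\phi_t=\int\psi'(x)\,x\,\phi_t(x)\,dx/v(t)$. With $\kappa=(1-v')/(2v)\in[0,1/2]$ this becomes
\[
\int\psi'(x)\bigl(h(t,x)-\kappa(t)x\bigr)\phi_t(x)\,dx=0 .
\]
Let $\psi$ run through a countable dense family. For almost every $t$, the function $(h(t,x)-\kappa(t)x)\phi_t(x)$ is then almost everywhere constant in $x$. It is odd, so it vanishes.

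For such $t$ the monotone functions $h_n(t,\cdot)$ converge to $\kappa(t)x$ locally uniformly. Also $\E(\sigma|F_j|;|X_{j-1}|>K)\le e_j/K\le1/K$, and $\E X_{j-1}^2\le C$. Using the slope $\kappa(t)/\sigma^2$, we conclude that $\sigma\rho_{j(t)}\to0$. Finally $\sum\rho_j^2=\int_0^\tau(\sigma\rho_{j(t)})^2dt+o(1)\to0$, by \eqref{e:Fsmall} and bounded convergence (the integrand is read as $0$ when $j(t)>l$).
\end{proof}

\subsection{Relaxing rules}

\begin{proof}[Proof of theorem \ref{t:B}.]
\emph{Sufficiency in (i): one window.} Assume (c1) and (c3). Let $\sigma=\sigma_k\to\infty$ and $l-k=O(\sigma^2)$. We show that $\sum_{k<j\le l}s_jT_j$ is AN, using \eqref{e:lin} with $a=s$.

By \eqref{e:Fsmall}, $\beta_j\mu_{j-1}\le\E|F_j|+\rho_j\le C/\sigma$. So $\beta_j\le C/\sigma^2$, and $|g_j|\le\sum\beta_i|s_i|\le C/\sigma$. Hence $(\tilde a_j)$ satisfies (c1). The last sum in \eqref{e:lin} tends to $0$ in $L_1$ by lemma \ref{l:linear} and the Cauchy--Schwarz inequality. The sum before it tends to $0$ in $L_2$ by \eqref{e:eta} and \eqref{e:Fsmall}. The remaining terms $\sum\tilde a_j\eta_j$ and $g_kD_k$ are independent. They are AN by Lindeberg's theorem and by (c3), respectively.

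\smallskip\emph{Sufficiency in (i): the whole trial.} We use Bernstein's blocking method, with lengths adapted to the imbalance. Assume $\sum s_j^2\le1$, and call $\sum_{j\in I}s_j^2$ the \emph{mass} of a set $I$. Fix an integer $m\ge2$. Cut $(0,n]$ into windows $(k_i,k_{i+1}]$, where
\[
k_0=0,\qquad k_{i+1}=\min\bigl(n,\;k_i+\lceil m^4(1+\sigma_{k_i})^2\rceil\bigr).
\]
For some residue class of $i$ modulo $m$, the windows in that class have total mass at most $1/m$. Delete them from $S_n$. By proposition \ref{p:subg} this changes $S_n$ by at most $3/\sqrt m$ in $L_2$.

What remains consists of runs of at most $m-1$ consecutive windows. Call a run \emph{heavy} if its mass is at least $1/m$, and make each heavy run a block. Merge the other runs from left to right into \emph{light} blocks, closing a block when its mass reaches $1/m$, or when a heavy run or the end is met. There are at most $3m$ blocks, and each light block has mass at most $2/m$. Consecutive blocks are separated by a deleted window of full length. By lemma \ref{l:mix}, the block sums $Y_i$ satisfy
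\[
\Bigl|\E\e^{\ii u\sum Y_i}-\prod_i\E\e^{\ii uY_i}\Bigr|\le12/m .
\]

A light block of mass $w$ has a symmetric sum with $\E Y_i^4\le Cw^2$. Thus $|\E\e^{\ii uY_i}-\e^{-u^2\Var Y_i/2}|\le Cu^4w^2$, and these errors add up to at most $Cu^4/m$. A heavy block $(k,l]$ satisfies $l-k\le C_m(1+\sigma_k)^2$ by \eqref{e:energy}. It also satisfies $l-k\ge1/(m\max_js_j^2)\to\infty$. So $\sigma_k\to\infty$, and the one-window case shows that the corresponding error tends to $0$. With $v_{n,m}=\sum_i\Var Y_i\le9$ we obtain
\[
\limsup_n\bigl|\E\e^{\ii uS_n}-\e^{-u^2v_{n,m}/2}\bigr|\le C(1+u^4)/\sqrt m .
\]
Since $S_n$ is tight and $m$ is arbitrary, $S_n$ is AN.

\smallskip\emph{Necessity in (i).} Let $\sigma=\sigma_k\to\infty$. For $M\ge1$ put $m=\lceil M\sigma^2\rceil$ and $\bar D=m^{-1}\sum_{i=1}^mD_{k-i}$, where $D_j=0$ for $j<0$. Then $(D_k-\bar D)/\sigma$ is a linear statistic with at most $m$ non-zero coefficients, all in $[0,1/\sigma]$. These satisfy (c1), so the statistic is AN.

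For $j\le k$, let $\chi_j$ be $D_j/\sigma$ clipped to $[-K,K]$. By \eqref{e:mono} and lemma \ref{l:mix}, $\E|D_j/\sigma-\chi_j|\le2/K$, and $|\E\chi_i\chi_j|\le8K^2\sigma/\sqrt{|i-j|}$ for $i\ne j$. Hence $\E|\bar D|/\sigma\le2/K+CKM^{-1/4}$. Taking $K=M^{1/8}$,
\begin{equation}\label{e:avg}
\E|\bar D|/\sigma\le CM^{-1/8}.
\end{equation}
So $D_k/\sigma$ is AN. By lemma \ref{l:third} each of its limit points has variance $1$. This is (c3).

\smallskip\emph{Part (ii).} Necessity is contained in theorem \ref{t:A}(b). For sufficiency fix $\epsilon>0$, and let $k$ be the first time with $\sigma_k\ge\epsilon\sqrt n$. If there is no such $k<n$, then $J_\epsilon$ is empty. Otherwise $J_\epsilon\subset(k,n]$, and lemma \ref{l:linear} applies with $l=n$, by \eqref{e:mono} and lemma \ref{l:lip}. By \eqref{e:split}, $\Delta_n\le\epsilon/2+(\sum_{j>k}\rho_j^2)^{1/2}=\epsilon/2+o(1)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:C}.]
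By Esseen's smoothing inequality it suffices to show, for each $u$, that
\begin{equation}\label{e:cond}
\sup_{|G|\le1}\Bigl|\E\bigl(\e^{\ii u\tilde S_n}-\e^{-u^2\tilde v_n/2}\bigr)G(D_n)\Bigr|\to0 .
\end{equation}
Passing to subsequences, we distinguish two cases.

\smallskip\emph{Bounded $\sigma_n$.} Choose $m\to\infty$ with $m\le n$ and $m\max_js_j^2\to0$. Dropping the last $m$ terms changes $S_n$ by $o(1)$ in $L_2$. Lemma \ref{l:mix} with $k=n-m$ and $l=n$, together with theorem \ref{t:B}, gives \eqref{e:cond} for $S_n$ and $\Var S_n$. Applied to the shortened sum clipped at a fixed level, the same lemma shows that $\E(S_n\mid D_n)\to0$ in $L_1$. Boundedness in $L_4$ upgrades this to $L_2$. Since $\lambda_nD_n$ is a projection of $\E(S_n\mid D_n)$, it tends to $0$ in $L_2$, and \eqref{e:cond} follows.

\smallskip\emph{The case $\sigma:=\sigma_n\to\infty$.} By \eqref{e:avg} and theorem \ref{t:B}, the pair $(S_n,D_n/\sigma)$ is jointly AN, and its squares are uniformly integrable. Also $\lambda_n=O(1/\sigma)$. So the uncorrelated variables $\tilde S_n$ and $D_n/\sigma$ are asymptotically independent normals. This gives \eqref{e:cond} uniformly over functions $G$ with Lipschitz constant $O(1/\sigma)$. We shall prove that
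\begin{equation}\label{e:shift}
\lim_{\theta\to0}\limsup_n\ \sup_{|G|\le1}\ \max_{z\text{ even},\,0\le z\le\theta\sigma}\bigl|\E\e^{\ii u\tilde S_n}\bigl(G(D_n+z)-G(D_n)\bigr)\bigr|=0 .
\end{equation}
This suffices. Indeed, \eqref{e:shift} for the given $u$ and for $u=0$ lets us replace $G$ by the average of these shifts. That average has Lipschitz constant $O(1/(\theta\sigma))$ on $n+2\mathbb Z$.

Let $0<\delta\le1/2$, $m=\lfloor\delta\sigma^2\rfloor$ and $k=n-m$. Then $\sigma_k^2\ge\sigma^2/2$. By (c3) and $e_{k+1}\le1$, we have $f_j(K\sigma)\le C_K/\sigma$ for $j>k$ and large $n$. Compare the rule with the \emph{fair} rule, in which the last $m$ assignments are $\eta_{k+1},\dots,\eta_n$. As an intermediate step, set the last $m$ forces to zero outside $[-K\sigma,K\sigma]$.

The intermediate law has density $\prod_{j>k}(1-T_jF_j\mathbf 1\{|D_{j-1}|\le K\sigma\})$ with respect to the fair law. The second moment of this density is at most $\e^{C_K^2\delta}$. The intermediate and the true rule agree until $|D_j|>K\sigma$ for some $j\ge k$. Under the fair law this has probability at most $2/K^2$, by Doob's inequality. So the true and the fair law differ in total variation by at most
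\begin{equation}\label{e:tv}
2/K^2+(\e^{C_K^2\delta}-1)^{1/2}.
\end{equation}

Under the fair law put $\Sigma=\sum_{j>k}\eta_j$ and $V=\sum_{j>k}(s_j-\lambda_n)\eta_j$. These are independent of the first $k$ assignments, and $\sum_{j>k}(s_j-\lambda_n)^2\le C$. Unimodality gives $\sum_y|\Prob(\Sigma=y)-\Prob(\Sigma=y+z)|\le z/\sqrt m$. A uniform sign sequence with sum $y$ becomes one with sum $y+z$ when $z/2$ randomly chosen minus signs are flipped. Each position is flipped with probability $z/(2m)$, so $V$ changes by at most $Cz/\sqrt m$ in $L_1$. Therefore
\[
\sum_y\bigl|\E(\e^{\ii uV};\Sigma=y)-\E(\e^{\ii uV};\Sigma=y+z)\bigr|\le C(1+|u|)\theta/\sqrt\delta .
\]
Combine this with \eqref{e:tv}. Choosing $K$ large, then $\delta$ small, and then $\theta$ small proves \eqref{e:shift}.
\end{proof}

\subsection{The examples}

\begin{proof}[Proof of proposition \ref{p:small}.]
By \eqref{e:energy}, $\sum_j\mu_{j-1}\rho_j\le n/2$.
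\end{proof}

\begin{proof}[Proof of proposition \ref{p:coin}.]
If $f\equiv0$, (c3) is the classical central limit theorem. Otherwise $f(b)>0$ for some $b$. For $k<n$, \eqref{e:mono} gives $\sigma_k^3\le\E|D_k|^3\le b^3+(3\sigma_k^2+2)/f(b)$. So the $\sigma_k$ are bounded, and (c3) holds vacuously.

Next, $\tilde S_n$ equals $\sum_{0<j<n}(s_j-s_{j+1})D_j$ plus a multiple of $D_n$. Condition on $D_n$ and on all $D_i$ with $i$ of one parity. The other $D_j$ are then independent. Given $D_{j-1}$, let $\pi$ and $\pi'$ be the probabilities that $(T_j,T_{j+1})$ equals $(1,-1)$ and $(-1,1)$. Under Efron's coin both are at least $(1-p)^2$, so
\[
\E\Var(D_j\mid D_{j-1},D_{j+1})=\E\frac{4\pi\pi'}{\pi+\pi'}\ge2(1-p)^2 .
\]
Averaging the resulting bounds over the two parities gives the claim.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:wei}.]
In the first case $D_k/\sqrt k\tendsd N(0;1/(1+2\varphi'(0)))$ by Wei \cite{Wei}. The variances converge by lemma \ref{l:lip}, so (c3) holds. In the second case, $e_{k+1}\le1$ gives
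\[
\epsilon\sqrt k\,\varphi(\epsilon/\sqrt k)\Prob(|D_k|\ge\epsilon\sqrt k)\le1 .
\]
So $D_k/\sqrt k\to0$ in probability, and hence in $L_1$. Proposition \ref{p:small} applies.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:stick}.]
Under the big stick design, $D$ is a simple random walk folded into $[-b_n,b_n]$. We argue along subsequences. If $b_n/\sqrt n\to\infty$, then $D$ equals the free walk with probability tending to one. By lemma \ref{l:lip} and theorem \ref{t:A}, both constraints then hold. If $b_n=o(\sqrt n)$, then (c2) holds by proposition \ref{p:small}. If $b_n$ is bounded, (c3) holds vacuously.

Now let $b_n\to\infty$ with $b_n=O(\sqrt n)$, and put $k=\min(n,b_n^2)$. The variable $D_k/b_n$ is bounded. By the central limit theorem for the free walk, none of its limit points is degenerate. So $\sigma_k$ is of exact order $b_n$, and (c3) fails. If $b_n$ is of exact order $\sqrt n$, then $D_k/\sqrt n$ is not AN, and (c2) fails too.

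For the truncated binomial design take $k=n-\lfloor\sqrt n\rfloor$. Then
\[
\min\bigl(|\eta_1+\dots+\eta_k|,\,n-k\bigr)\le|D_k|\le n-k .
\]
So $D_k/\sqrt n$ is bounded and has no degenerate limit point. It is not AN, and theorem \ref{t:A} shows that (c2) fails.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BG} A. Baldi Antognini and A. Giovagnoli, A new `biased coin design' for the sequential allocation of two treatments, \emph{J. R. Stat. Soc. C} 53 (2004), 651--664.
\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.
\bibitem{Efron} B. Efron, Forcing a sequential experiment to be balanced, \emph{Biometrika} 58 (1971), 403--417.
\bibitem{Hoe} W. Hoeffding, The large-sample power of tests based on permutations of observations, \emph{Ann. Math. Statist.} 23 (1952), 169--192.
\bibitem{HP} M. Hollander and E. Pe\~na, Nonparametric tests under restricted treatment-assignment rules, \emph{J. Amer. Statist. Assoc.} 83 (1988), 1144--1151.
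\bibitem{LZ} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158 (1988), 249--271.
\bibitem{MR} T. Markaryan and W. F. Rosenberger, Exact properties of Efron's biased coin randomization procedure, \emph{Ann. Statist.} 38 (2010), 1546--1567.
\bibitem{McL} D. L. McLeish, Dependent central limit theorems and invariance principles, \emph{Ann. Probab.} 2 (1974), 620--628.
\bibitem{PP} R. Pemantle and Y. Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, \emph{Combin. Probab. Comput.} 23 (2014), 140--160.
\bibitem{PR} V. Plamadeala and W. F. Rosenberger, Sequential monitoring with conditional randomization tests, \emph{Ann. Statist.} 40 (2012), 30--44.
\bibitem{RL} W. F. Rosenberger and J. M. Lachin, \emph{Randomization in Clinical Trials: Theory and Practice}, 2nd ed., Wiley, 2016.
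\bibitem{RR} W. F. Rosenberger and A. L. Rukhin, Bias properties and nonparametric inference for truncated binomial randomization, \emph{J. Nonparametr. Stat.} 15 (2003), 455--465.
\bibitem{Sharp} \emph{Sharp variance bounds for windows and capped weights in Efron's biased coin design}, preprint, arXiv:2612.43321.
\bibitem{Sk} V. Skorniakov, On asymptotic normality of certain linear rank statistics, arXiv:1709.02637 (2017).
\bibitem{Smith} R. L. Smith, Properties of biased coin designs in sequential clinical trials, \emph{Ann. Statist.} 12 (1984), 1018--1034.
\bibitem{Smythe} R. T. Smythe, Conditional inference for restricted randomization designs, \emph{Ann. Statist.} 16 (1988), 1155--1161.
\bibitem{SmW} R. T. Smythe and L. J. Wei, Significance tests with restricted randomization design, \emph{Biometrika} 70 (1983), 496--500.
\bibitem{SW} J. F. Soares and C. F. J. Wu, Some restricted randomization rules in sequential designs, \emph{Comm. Statist. Theory Methods} 12 (1983), 2017--2034.
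\bibitem{Wei} L. J. Wei, The adaptive biased coin design for sequential experiments, \emph{Ann. Statist.} 6 (1978), 92--100.
\bibitem{WSS} L. J. Wei, R. T. Smythe and R. L. Smith, $K$-treatment comparisons with restricted randomization rules in clinical trials, \emph{Ann. Statist.} 14 (1986), 265--274.
\bibitem{ZR} Y. Zhang and W. F. Rosenberger, On linear rank tests for truncated binomial randomization, \emph{Statist. Probab. Lett.} 72 (2005), 83--92.
\end{thebibliography}

\end{document}
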